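# Cross-Validation and Corrected AIC for Local Linear Regression on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove finite-sample oracle inequalities for data-driven local linear regression that hold for every design and every regression function, provided the errors are independent and sub-Gaussian. The estimator is not trimmed, truncated or ridged. Among $M$ arbitrary weighting schemes, cross-validation finds the smallest root leave-one-out error up to $n^{-1/2}$ times a power of logarithms. The logarithms are those of $Mn$ and of a condition number of the design, and the power depends on the number $q$ of continuous regressors. For the Gaussian product kernel with $r$ categorical regressors, the result extends to all smoothing parameters at which the criterion is defined, with a remainder polynomial in $r$. For the same kernel, homoskedastic errors and a polynomially bounded regression function, we also study the corrected AIC, minimized over fits with at most $n/2$ degrees of freedom. It is asymptotically optimal whenever the smallest average squared error tends to zero more slowly than $(q+1)^{3/2}(q+r)\log^2 n/n$. No estimator can improve on the linear dependence on $r$. On search sets with small leverages the two selectors are then equivalent in loss, which proves a version of a conjecture of Li and Racine (2004).

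*Key words and phrases:* Bandwidth selection, categorical regressors, leverage, local polynomial regression, oracle inequality.

## 1. Introduction

Local linear fitting is a standard method for estimating a regression function; see Fan (1992) and Ruppert and Wand (1994). Li and Racine (2004) extended it to mixed continuous and categorical regressors, chose all smoothing parameters by least squares cross-validation (CV), and showed that the chosen values approach the optimal ones. Their theorems, like those of Härdle and Marron (1985) and Xia and Li (2002), concern a regime in which each local fit that enters the criterion rests on many observations. Li and Racine assume a compact support, a density bounded away from zero, a fixed number of cells and a shrinking search set. They exclude regressors that enter linearly or are irrelevant.

The method is meant for a wider setting. Its motivation is data with many cells relative to the sample size, and the simulations of Li and Racine use normal regressors, linear components and an irrelevant regressor. In those simulations the corrected AIC ($AIC_c$) of Hurvich, Simonoff and Tsai (1998) tuned the local linear estimator at least as well as CV did. Li and Racine conjectured that the two selectors are asymptotically equivalent and left the theory of $AIC_c$ open.

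In this paper we show that, with independent sub-Gaussian errors, neither selector needs a regular design or a smooth regression function. CV nearly minimizes the leave-one-out estimation error over any finite collection of weighting schemes, however far the local fits extrapolate. For the Gaussian product kernel it does so over the full range of smoothing parameters. For that kernel and homoskedastic errors, $AIC_c$ (limited to $n/2$ degrees of freedom) nearly minimizes the average squared error whenever that minimum is small. Its remainder is polynomial in the number of continuous regressors and linear in the number of categorical ones, so the number of cells may be exponential in a power of $n$. These results are regression counterparts of Stone's (1984) theorem for density estimation.

General results on selecting among linear smoothers depend on the operator norms of the smoothers. Li (1987) and Andrews (1991) assume that these norms are bounded, and the finite-sample bound for $C_p$ in Bellec (2018, Proposition 3.1) has a remainder proportional to a squared norm. No such bound is available here. A local line fitted to badly placed points can have arbitrarily large weights (Seifert and Gasser (1996)), and with many regressors even the ordinary hat matrix can have a norm that grows like a power of $n$. Section 4 shows that CV can fail completely for general linear rules.

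The closest distribution-free results known to us concern local averages. Azadkia (2019) bounds the excess leave-one-out risk of cross-validated nearest neighbors by a dimension-dependent multiple of $(\log n/n)^{1/2}$. Conn and Li (2019) treat $K$-fold CV for the local constant estimator with bounded data. Our results differ in that (i) they cover least squares fits with unbounded signed weights, (ii) they concern the full-sample criteria used in practice, and (iii) the number of regressors may grow.

## 2. Cross-Validated Local Linear Fits: The Case of Arbitrary Weights

Consider the model

$$y_i=g_i+u_i,\qquad g_i=g(x_i),\qquad i=1,\dots,n,\tag{2.1}$$

with $n\ge3$. The regressors are fixed; if they are random, all statements are conditional on them. Let $x_i^c\in R^q$, $q\ge0$, be the part of $x_i$ that enters the local fit, and put $z_i=(1,x_i^{c\prime})'$.

Given weights $w_{ij}$, the fit at $x_i$ is $z_i'\hat\beta_i$, where $\hat\beta_i$ minimizes $\sum_jw_{ij}(y_j-z_j'\beta)^2$. Under (A2) below, the vector of fits is $Ay$, where

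$$A_{ij}=w_{ij}z_i'M_i^+z_j,\qquad M_i=\sum_jw_{ij}z_jz_j',\tag{2.2}$$

and $M_i^+$ is the Moore–Penrose inverse. Leave-one-out fits are the case $w_{ii}=0$. We use two assumptions.

**(A1)** $u_i=\sigma_i\epsilon_i$ with $0\le\sigma_i\le\sigma$. The $\epsilon_i$ are independent, with mean zero, variance one and $E\exp(\epsilon_i^2/\kappa^2)\le2$.

**(A2)** The weights are nonnegative and do not depend on the responses. For each $i$, $z_i$ lies in the span of $\{z_j:w_{ij}>0\}$.

The span condition says only that the fit is uniquely defined. The weights need not be symmetric, local or generated by a kernel, and they may depend on any number of variables other than $x^c$. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$.

The design enters our bounds through one number. Let $\Delta$ be the ratio of $\max_j\|z_j\|$ to the smallest positive distance from a $z_j$ to the span of a (possibly empty) subset of $z_1,\dots,z_n$. It is finite for every design, including designs with ties or exact collinearity, and only $\log\Delta$ matters.

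If the $x^c_{is}$ are multiples of $1/m$ bounded by an integer $m$, then $\Delta\le(m^2\sqrt{q+1})^{q+1}$, because the squared distances for the integer vectors $mz_j$ are ratios of integer Gram determinants. If $q$ is fixed and the $x_i^c$ are i.i.d. with a bounded density and a finite moment of some positive order, a union bound over subsets of at most $q+1$ points gives $\log\Delta=O_p(\log n)$.

Write $e=Ay-g$ for the vector of estimation errors. A selection criterion can be misled only if the cross term $u'e$ is far from its mean, $\sum_i\sigma_i^2A_{ii}$. Our first result bounds this deviation in terms of the realized error $\|e\|$, without reference to the size of $A$.

**Theorem 2.1.** *Under* (A1) *and* (A2)*, for each $t\ge1$, with probability at least $1-10\exp(-t)$,*

$$\Big|u'e-\sum_i\sigma_i^2A_{ii}\Big|\le\sigma\sqrt K\,\|e\|+\sigma^2K,\tag{2.3}$$

*where $K=\{Ct\log(2\Delta)\}^{q+1}\log n$.*

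For a weighting scheme with $w_{ii}=0$, denote the fits by $\hat g_{-i}(x_i)$ and define

$$CV=\frac1n\sum_i[y_i-\hat g_{-i}(x_i)]^2,\qquad L_-=\frac1n\sum_i[\hat g_{-i}(x_i)-g_i]^2.\tag{2.4}$$

The leave-one-out error $L_-$ is the natural target of CV. For i.i.d. data and a fixed kernel, its mean is the mean integrated squared error of the estimator based on $n-1$ observations.

**Theorem 2.2.** *Assume* (A1)*, and let $\hat m$ minimize $CV$ among $M$ weighting schemes that satisfy* (A2) *with $w_{ii}=0$. With probability at least $1-1/n$,*

$$\sqrt{L_-(\hat m)}\le\min_{m\le M}\sqrt{L_-(m)}+\sigma\sqrt{K_0/n},\qquad K_0=\{C\log(Mn)\log(2\Delta)\}^{q+1}\log n.$$

The theorem covers kernels of any shape, nearest neighbor spans, variable bandwidths, and trees grown from the regressors alone. The proof uses only that the $z_i$ are nonzero vectors of dimension $q+1$. It therefore applies to local polynomial and varying coefficient fits as well, with $q+1$ replaced by the number of local parameters.

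## 3. Smoothing Parameter Selection with Many Continuous and Discrete Regressors

Now let $x_i=(x_i^c,x_i^d)$, where $x_i^d$ has $r$ discrete components and $q+r\ge1$. We use the product kernel of Li and Racine (2004), a variant of that of Aitchison and Aitken (1976), with Gaussian factors for the continuous regressors:

$$w_{ij}(\theta)=\prod_{s=1}^q\exp\Big\{-\frac{(x^c_{is}-x^c_{js})^2}{2h_s^2}\Big\}\prod_{s=1}^r\lambda_s^{\delta_s(i,j)}.\tag{3.1}$$

Here $\delta_s(i,j)=\mathbf 1(x^d_{is}\ne x^d_{js})$ for an unordered regressor, $\delta_s(i,j)=|x^d_{is}-x^d_{js}|$ for an ordered, integer-valued one, and $0^0=1$. The parameter $\theta=(h,\lambda)$ ranges over $\Theta=(0,\infty]^q\times[0,1]^r$.

Let $H=H(\theta)$ be the matrix (2.2) for these weights. It is always defined, since $w_{ii}=1$. Write $\hat g(x_i)=(Hy)_i$, and call $d_i=H_{ii}$ the leverage of observation $i$. The leave-one-out fit at $x_i$ is defined exactly when $d_i<1$, and then

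$$\hat g(x_i)=d_iy_i+(1-d_i)\hat g_{-i}(x_i).\tag{3.2}$$

Let $\Theta_-$ be the set of $\theta$ for which all $d_i<1$, and let $S(\theta)$ be the leave-one-out matrix. The average squared error and the corrected AIC are

$$L(\theta)=\frac1n\|Hy-g\|^2,\qquad AIC_c(\theta)=\log\frac{\|y-Hy\|^2}{n}+\frac{n+\operatorname{tr}H}{n-\operatorname{tr}H-2}.$$

Let $\Theta_0\subset\Theta$ be any nonempty search set chosen without using the responses, and put $L^*=\inf_{\Theta_0}L$. Exact minimizers need not exist, so we define the selectors with a small tolerance.

- $\hat\theta$ is any point of $\Theta_0$ at which $CV$ is within $\sigma^2/n$ of its infimum over $\Theta_0$.
- $\tilde\theta$ is any point of $\{\theta\in\Theta_0:\operatorname{tr}H\le n/2\}$ at which $AIC_c$ is within $1/n$ of its infimum over that set.

With $\ell=\log(n+\max_i|g_i|/\sigma)$, define

$$K_1=(q+1)^{3/2}(q+r)\ell^2,\qquad K_2=\{C(q+1)(q+r)(\ell+\log\Delta)^2\}^{q+1}\log n.$$

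**Theorem 3.1.** *Assume* (A1) *and $\Theta_0\subset\Theta_-$. With probability at least $1-1/n$,*

$$\sqrt{L_-(\hat\theta)}\le\inf_{\Theta_0}\sqrt{L_-}+C\sigma\sqrt{K_2/n}.\tag{3.3}$$

*If all leverages are at most $1/2$ throughout $\Theta_0$, the same holds with $K_1$ in place of $K_2$.*

For example, let $q$ and $r$ be fixed and let $g$ grow at most polynomially. Let the regressors be i.i.d., with a finite moment of positive order and a bounded density for $x^c$. Then $K_2=O_p((\log n)^{2q+3})$. Hence CV over all of $\Theta_-$ satisfies $L_-(\hat\theta)/\inf L_-\to1$ in probability whenever $\inf L_-$ is of larger order than $(\log n)^{2q+3}/n$. The bound (3.3) applies to every simulation design of Li and Racine (2004).

For $AIC_c$ we obtain the remainder $K_1$, which does not involve $\Delta$, with no condition on individual leverages.

**Theorem 3.2.** *Assume* (A1) *with $\sigma_i=\sigma$ for all $i$, and $K_1\le cn$. With probability at least $1-1/n$, if $L^*\le c\sigma^2$ then*

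$$\sqrt{L(\tilde\theta)}\le\sqrt{L^*}+CL^*/\sigma+C\sigma\sqrt{K_1/n}.\tag{3.4}$$

Thus $L(\tilde\theta)/L^*\to1$ whenever $L^*/\sigma^2\to0$ and $nL^*/(\sigma^2K_1)\to\infty$ in probability. We may take $\Theta_0=\Theta$, in which case $L^*$ is the best error attainable by someone who chooses $\theta$ knowing both $g$ and the data.

The polynomial dependence on $q$ comes from a deterministic inequality, valid for every design and every $\theta$:

$$\sum_{i,j}w_{ij}v_iv_j\le(q+1)\sum_i\frac{v_i^2}{d_i}\qquad\text{for all }v\in R^n.\tag{3.5}$$

It allows the sample to be split into $O(\log n)$ groups such that each diagonal block of $H$ has norm at most $\sqrt{2(q+1)}$, even when $H$ itself has a large norm.

We next compare the two selectors. In the following two theorems $\kappa$ is fixed, while $q$, $r$, $g$, the design and $\Theta_0$ may change with $n$.

**Theorem 3.3.** *Assume* (A1) *with $\sigma_i=\sigma$, and let $\bar d=\sup_{\Theta_0}\max_id_i$. If $L^*/\sigma^2\to0$ and $\sigma^2(\bar d^{\,2}+K_1/n)/L^*\to0$ in probability, then $L(\hat\theta)/L^*\to1$ and $L(\tilde\theta)/L^*\to1$ in probability.*

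This is the conjectured equivalence, in the sense of loss. In the classical setting the leverages are of order $(nh_1\cdots h_q)^{-1}$ and $L^*$ is of order $n^{-4/(q+4)}$. The condition on $\bar d$ then asks that $nh_1\cdots h_q$ be of larger order than $n^{2/(q+4)}$ on the search set, which the optimal bandwidths satisfy with room to spare.

Theorem 3.2 also shows that $AIC_c$ exploits linear and irrelevant regressors without being told which they are. Suppose that

$$g(x)=g_0(x^c_I,x^d_R)+\gamma(x^d_R)'x^c,\tag{3.6}$$

where $I$ is an unknown set of $q_1$ continuous regressors and $R$ is an unknown set of discrete ones. Let $N$ be the number of values that $x_R^d$ takes in the sample.

**Theorem 3.4.** *Assume* (A1) *with $\sigma_i=\sigma$ fixed, and let $\Theta_0=\Theta$. Let* (3.6) *hold with $q_1$ fixed and $x_I^c\in[0,1]^{q_1}$. Suppose that $g_0$ has continuous, uniformly bounded second derivatives in $x_I^c$, and that $\max_i|g_i|$ is bounded by a power of $n$. If*

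$$\rho_n=(q+1)\Big(\frac Nn\Big)^{4/(q_1+4)}+\frac{(q+1)^{3/2}(q+r)\log^2n}{n}\to0,$$

*then $L(\tilde\theta)=O_p(\rho_n)$.*

For fixed $q$ and $N$ and for $q_1\ge1$, this is Stone's (1982) optimal rate in dimension $q_1$ as long as $r\log^2n\le n^{q_1/(q_1+4)}$. The irrelevant regressors may be related to the relevant ones in any way. By comparison, Hall, Li and Racine (2007) treat the local constant estimator with a fixed number of irrelevant regressors that are independent of the other variables.

Two extensions need no new argument. First, Theorems 3.1 to 3.3 hold for full bandwidth matrices if $q+r$ is replaced by $q(q+1)/2+r$ in $K_1$ and $K_2$. Second, the proofs compare two parameter values at a time on a single event. If a numerical search misses the global minimum, (3.3) and (3.4) therefore still hold relative to the points that it visited.

## 4. Three Examples

### 4.1. Cross-validation can overfit general linear rules

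Let $g=0$, let the errors be $N(0,\sigma^2)$, and let $n$ be a power of two. Let $v_1,\dots,v_n\in\{-1,1\}^n$ be orthogonal. The matrix $S_m=I-v_mv_m'$ has zero diagonal, and its CV score is $(v_m'u)^2$. The variables $v_m'u$ are independent $N(0,n\sigma^2)$, so the smallest score is $O_p(1/n)$. At the minimizer, $L_-=n^{-1}\|u-v_m(v_m'u)\|^2\to\sigma^2$.

Now add the leave-one-out sample mean as a candidate. It has $L_-=O_p(1/n)$, but its score tends to $\sigma^2$, so it is rejected. CV is thus inconsistent with only $n+1$ linear candidates, and Theorem 2.2 depends on the structure of low-dimensional least squares fits.

### 4.2. The hat matrix can have a large norm

Take $q=0$ and $r$ binary regressors. For $s\le r$, let observation $s$ have regressor $s$ equal to one and all others zero. Let the remaining observations have all regressors zero. We call this the star design.

With $r=100$, $n=110$ and all $\lambda_s=1/10$, each of the first 100 rows of $H$ puts weight at least $1/3$ on the last ten observations. Hence $\|H\|^2\ge10/9$. The Cartesian product of $m$ copies has $n=110^m$ and $r=100m$, and its hat matrix is the $m$th Kronecker power. So $\|H\|$ can grow like a power of $n$ when $r$ is only of order $\log n$.

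### 4.3. A remainder of order $r/n$ is unavoidable

Use the star design with any $r<n$ and $N(0,1)$ errors. Fix $m\ge1$, let $b^2=8m$, and define $\rho$ by $\rho/(1-\rho)=\exp(-b^2/2)$. Draw $g_1,\dots,g_r$ independently, equal to $b$ with probability $\rho$ and zero otherwise. Set the other $g_i$ to zero.

Choosing $\lambda_s=\mathbf 1(g_s=0)$ isolates the observations with nonzero mean and pools the rest. Therefore $nE\inf_\Theta L\le\rho r+1$.

Let $f_0=(1-\rho)\varphi(y)$ and $f_1=\rho\varphi(y-b)$, where $\varphi$ is the standard normal density. Since $f_1\le f_0$ for $y\le b$, the Bayes risk for each $g_s$ is $b^2\int f_0f_1/(f_0+f_1)\ge b^2\rho/4=2m\rho$. It follows that, if $r\ge2/\rho$, every estimator $\check g$ satisfies

$$\frac1nE\|\check g-g\|^2\ge m\,E\inf_\Theta L+\frac{\rho r}{2n}$$

for some $g$ with $\max_i|g_i|\le b$. For fixed $q$, the term $K_1/n$ is therefore optimal up to the factor $\ell^2$.

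## 5. Concluding Remarks

With independent sub-Gaussian errors, CV and $AIC_c$ tune the unmodified local linear estimator almost as well as an oracle, each for its own loss, and on any design. The result for $AIC_c$ requires a constant error variance.

Our bounds concern errors at the sample points. They do not give the distribution of the selected parameters or the error at new design points. For unrestricted CV the remainder grows like $r^{q+1}$, against a lower bound of order $r$, and we do not know which is closer to the truth.

## A. Proofs of Theorems 2.1 and 2.2

By scaling we take $\sigma=1$ in both appendices, and we put $\Sigma=\operatorname{diag}(\sigma_i)$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Let $p\le q+1$ be the dimension of the span of the $z_i$. Using an orthonormal basis of that span, we regard the $z_i$ as nonzero vectors in $R^p$; this changes neither the fits nor $\Delta$. Put $\nu=1+\log_2\Delta$.

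By (A2), $\eta_i=z_i'M_i^+z_i$ is positive. With $a_i=M_i^+z_i/\eta_i$ we have

$$a_i'z_i=1,\qquad A_{ij}=\eta_iw_{ij}\,a_i'z_j,\qquad\sum_jw_{ij}(a_i'z_j)^2=1/\eta_i,\tag{A.1}$$

and consequently

$$\sum_j|A_{ij}|\,|a_i'z_j|=1.\tag{A.2}$$

So row $i$ can have large entries only at points close to a hyperplane that does not contain $z_i$. This is the only property of $A$ that Theorem 2.1 uses.

**Proof of Theorem 2.1.** Write $e=b+B\epsilon$ with $b=(A-I)g$ and $B=A\Sigma$. Then $\operatorname{tr}(\Sigma B)=\sum_i\sigma_i^2A_{ii}$. Lemma A.1 below gives a projection $P$ of rank at most $k=\lceil Ct\rceil$ such that, with probability at least $1-10\exp(-t)$, $\|B(I-P)\|_F\le2\|e\|$ and

$$\Big|u'e-\sum_i\sigma_i^2A_{ii}\Big|\le C\sqrt t\,\|e\|+\sum_i|(BP)_{ii}|.\tag{A.3}$$

By (A.2), Lemma A.4 applies to $B$. It bounds the last sum by $5^pN_k+2\sqrt{N_k}\|e\|$, where $N_k=(4k\nu)^p(1+\log n)$. This gives (2.3). ∎

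**Proof of Theorem 2.2.** With $t=\log(10Mn)$, (2.3) holds for all $M$ schemes with probability at least $1-1/n$. We have $A_{ii}=0$ and $nCV=\|u\|^2-2u'e+\|e\|^2$, so

$$(\|e\|-\sqrt K)^2-3K\le nCV-\|u\|^2\le(\|e\|+\sqrt K)^2+K.$$

Hence any two leave-one-out schemes that satisfy (2.3) with $K\ge1$ obey

$$CV_1\le CV_2+1/n\quad\Longrightarrow\quad\|e_1\|\le\|e_2\|+5\sqrt K.\tag{A.4}$$

The theorem follows. ∎

We now prove the lemmas. We use the Hanson–Wright inequality (Rudelson and Vershynin (2013, Theorem 1.1)) and the usual bound for sub-Gaussian sums. For some $C_0$ depending on $\kappa$, any matrix $F$, any vector $v$ and any $t\ge1$, each of the inequalities

$$|\epsilon'F\epsilon-\operatorname{tr}F|\le C_0(\sqrt t\,\|F\|_F+t\|F\|),\qquad|v'\epsilon|\le C_0\sqrt t\,\|v\|\tag{A.5}$$

holds with probability at least $1-2\exp(-t)$.

**Lemma A.1.** *Let $B$ be any $m\times m$ matrix and $t\ge1$. There is an orthogonal projection $P$ of rank at most $\lceil Ct\rceil$ with the following property. For each fixed $b$, with probability at least $1-10\exp(-t)$, the vector $e=b+B\epsilon$ satisfies*

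$$\|B(I-P)\|_F\le2\|e\|,\qquad|\epsilon'\Sigma e-\operatorname{tr}\{\Sigma B(I-P)\}|\le C\sqrt t\,\|e\|.$$

**Proof.** Let $k=\lceil C_1t\rceil$, where $C_1\ge1$ is so large that $C_0(3/\sqrt{C_1}+1/C_1)\le3/4$. If $k\ge m$, take $P=I$ and use $\|\epsilon\|^2\le Ct$, which follows from (A.5).

Otherwise, let $B=\sum_ls_l\phi_l\psi_l'$ be a singular value decomposition with $s_1\ge\dots\ge s_m$, and put $s=s_k$. Let $P$ and $Q$ project onto the spans of $\psi_1,\dots,\psi_k$ and $\phi_1,\dots,\phi_k$, respectively. Put $B_1=B(I-P)=(I-Q)B$.

Define the contraction $\Gamma=\sum_l\gamma_l\phi_l\phi_l'$, where $\gamma_l=s/s_l$ if $s_l>s$ and $\gamma_l=1$ otherwise. Let $B_0=\Gamma B$, $b_0=\Gamma b$ and $R^2=\|b_0\|^2+\|B_0\|_F^2$. Then

$$\|B_0\|=s,\qquad\|B_0\|_F^2=ks^2+\|B_1\|_F^2,\qquad\|(I-Q)b\|\le\|b_0\|.$$

In particular $s\le R/\sqrt k$. Applying (A.5) to $B_0'B_0$ and $B_0'b_0$ gives

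$$\|e\|^2\ge\|b_0+B_0\epsilon\|^2\ge R^2-C_0(3\sqrt t\,sR+ts^2)\ge R^2/4.$$

This proves the first claim. For the second, write

$$\epsilon'\Sigma e=(Q\Sigma\epsilon)'e+\epsilon'\Sigma(I-Q)b+\epsilon'\Sigma B_1\epsilon,$$

and apply (A.5) three more times. The first term is at most $C\sqrt t\|e\|$ in absolute value, because $\|Q\Sigma\epsilon\|^2\le k+C_0(\sqrt{tk}+t)$. The second is at most $C_0\sqrt tR$ in absolute value. The third differs from $\operatorname{tr}(\Sigma B_1)$ by at most $C_0(\sqrt tR+ts)\le2C_0\sqrt tR$. Since $R\le2\|e\|$, the lemma follows. ∎

The next lemma is a known fact about volumetric spanners; see Hazan and Karnin (2016) and, for the exchange argument, Bhaskara, Mahabadi and Vakilian (2023). In Lemmas A.2 and A.3, $V$ is a linear space of functions on $\{1,\dots,n\}$ of dimension at most $k$, with $k\ge1$, and $U$ is a nonempty set of indices.

**Lemma A.2.** *There is a nonempty $T\subset U$ with $|T|\le2k$ such that $f(i)^2\le\sum_{j\in T}f(j)^2$ for all $f\in V$ and $i\in U$.*

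**Proof.** We may assume that $|U|>2k$ and that $V$ does not vanish on $U$. Write $f(j)=\alpha'\beta_j$, where the $\beta_j$, $j\in U$, span a Euclidean space of dimension at most $k$. Choose $T$ of size $2k$ to maximize $\det\sum_{j\in T}\beta_j\beta_j'$.

For $i\in U\setminus T$, let $G=\sum_{j\in T\cup\{i\}}\beta_j\beta_j'$ and $\tau_j=\beta_j'G^{-1}\beta_j$. Deleting $j$ multiplies $\det G$ by $1-\tau_j$. So $\tau_i$ is the smallest of $2k+1$ numbers whose sum is at most $k$, and $\tau_i\le1/2$. By the Cauchy–Schwarz inequality,

$$f(i)^2\le\tau_i\,\alpha'G\alpha\le\frac12\Big\{f(i)^2+\sum_{j\in T}f(j)^2\Big\}.$$

The lemma follows. ∎

We need a set that keeps this property after the points near any one hyperplane are deleted. The recursion on subspaces used below is in the spirit of Edwards and Varadarajan (2005).

**Lemma A.3.** *There is a nonempty $T\subset U$ with $|T|\le(4k\nu)^p$ such that, for all $f\in V$, all $i\in U$ and all $a\in R^p$ with $a'z_i\ne0$,*

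$$f(i)^2\le\sum_{j\in T}f(j)^2\,\mathbf 1\big(|a'z_j|\ge5^{-p}|a'z_i|\big).$$

**Proof.** Let $F$ be a subspace of codimension $m$ spanned by some of the $z_j$, and let $\zeta_j$ be the projection of $z_j$ on $F^\perp$. We prove the statement with $\zeta_j$ and $m$ in place of $z_j$ and $p$, by induction on $m$, allowing $T$ to be empty. For $m=0$ all $\zeta_j$ vanish and there is nothing to prove.

Let $m\ge1$. By the definition of $\Delta$, the indices in $U$ with $\zeta_j\ne0$ fall into at most $\nu$ classes, within each of which $\|\zeta_j\|$ varies by a factor of at most two. For a class $U'$, take $T_0\subset U'$ from Lemma A.2. For each $l\in T_0$, take $T_l\subset U'$ from the induction hypothesis for the subspace $F+\operatorname{span}(z_l)$. Let $T$ be the union of all these sets over all classes. Then

$$|T|\le2k\nu\{1+(4k\nu)^{m-1}\}\le(4k\nu)^m.$$

Fix $i\in U'$, scale $a$ so that $a'\zeta_i=1$, and put $\omega=5^{-m}$. If $|a'\zeta_l|\ge\omega$ for all $l\in T_0$, Lemma A.2 gives the claim. Otherwise choose $l\in T_0$ with $|a'\zeta_l|<\omega$. The projections for $F+\operatorname{span}(z_l)$ are $\bar\zeta_j=\zeta_j-\tau_j\zeta_l$, with $|\tau_j|\le\|\zeta_j\|/\|\zeta_l\|\le2$ for $j\in U'$. Thus $|a'\bar\zeta_j-a'\zeta_j|\le2\omega$, and $|a'\bar\zeta_i|\ge1-2\omega>0$.

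By induction, $f(i)^2$ is at most the sum of $f(j)^2$ over those $j\in T_l$ with $|a'\bar\zeta_j|\ge5\omega(1-2\omega)$. Each such $j$ has $|a'\zeta_j|\ge3\omega-10\omega^2\ge\omega$. This completes the induction. The case $F=\{0\}$ is the lemma, and there $T$ is nonempty because no $z_j$ is zero. ∎

The last step peels off such sets repeatedly, a device used by Varadarajan and Xiao (2012) for clustering problems.

**Lemma A.4.** *Suppose that $a_i'z_i=1$ and $\sum_j|B_{ij}||a_i'z_j|\le1$ for all $i$. For every orthogonal projection $P$ of rank at most $k$,*

$$\sum_i|(BP)_{ii}|\le5^pN_k+\sqrt{N_k}\,\|B(I-P)\|_F,\qquad N_k=(4k\nu)^p(1+\log n).$$

**Proof.** Let $V$ be the range of $P$. Apply Lemma A.3 to $\{1,\dots,n\}$ to obtain $T_1$, then to the remaining indices to obtain $T_2$, and so on until none remain. Define $m_i$ by $i\in T_{m_i}$. Then $\sum_i1/m_i\le N_k$.

Fix $i$. Let $f\in V$ be row $i$ of $BP$, and let $\xi_i$ be row $i$ of $B(I-P)$, so that $f(j)=B_{ij}-\xi_{ij}$. Put $J_l=\{j\in T_l:|a_i'z_j|\ge5^{-p}\}$. The index $i$ was still present when each of $T_1,\dots,T_{m_i}$ was chosen, and the sets $J_l$ are disjoint. Hence

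$$m_i|f(i)|\le\sum_{l\le m_i}\Big\{\sum_{j\in J_l}f(j)^2\Big\}^{1/2}\le\sum_{l\le m_i}\sum_{j\in J_l}|B_{ij}|+\sum_{l\le m_i}\Big\{\sum_{j\in J_l}\xi_{ij}^2\Big\}^{1/2}\le5^p+\sqrt{m_i}\,\|\xi_i\|.$$

Divide by $m_i$, sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

## B. Proofs of Theorems 3.1 to 3.4

For $A=H$ we have $\eta_i=d_i$ in (A.1). Together with $w_{ij}\le1$, this gives

$$(Hv)_i^2\le d_i\sum_jw_{ij}v_j^2,\qquad\sum_jH_{ij}^2\le d_i,\qquad\frac1n\le d_i\le1.\tag{B.1}$$

The lower bound on $d_i$ is the first inequality applied to a constant vector, which $H$ reproduces.

**Proof of Theorem 3.1.** Combine (A.4) with parts (c) and (b) of Lemma B.1 below. ∎

**Proof of Theorem 3.2.** We work on the event of Lemma B.1(a) and put $\delta=\sqrt{K/n}$. If $c$ is small enough, then $\delta$ is small and $n\ge10$. For $\theta\in\Theta_0$, let $e=Hy-g$ and

$$a=\frac{\|e\|}{\|u\|},\qquad\tau=\frac{u'e}{\|u\|^2},\qquad\alpha=\frac{\operatorname{tr}H+1}{n-1}.$$

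We have $|\tau|\le a$, $|\,\|u\|^2/n-1|\le\delta$ and $|\alpha-\operatorname{tr}H/n|\le2/(n-1)$. With (2.3), these imply

$$|\alpha-\tau|\le\gamma,\qquad\alpha\le a+\gamma,\qquad\text{where }\gamma=C(\delta a+\delta^2).\tag{B.2}$$

Suppose that $\operatorname{tr}H\le n/2$, so that $\alpha\le2/3$. Direct calculation gives $\exp(AIC_c-1)=n^{-1}\|u\|^2F$, where

$$F=(1-2\tau+a^2)\,\Xi(\alpha),\qquad\Xi(\alpha)=\exp\{2\alpha/(1-\alpha)\}.$$

On $[0,2/3]$,

$$1\le\Xi(\alpha)\le1+C\alpha,\qquad(1-2\alpha)\Xi(\alpha)\le1,\qquad(1-\alpha)^2\Xi(\alpha)\ge1+\alpha^2.$$

The second inequality is trivial for $\alpha\ge1/2$. For $\alpha<1/2$, the logarithm of its left side is $\sum_{k\ge1}(2-2^k/k)\alpha^k\le0$. The logarithm of the left side of the third is $\sum_{k\ge1}(2-2/k)\alpha^k\ge\alpha^2$.

By (B.2), $F$ differs by at most $C\gamma$ from

$$(1-2\alpha)\Xi(\alpha)+a^2\Xi(\alpha)=(1-\alpha)^2\Xi(\alpha)+(a^2-\alpha^2)\Xi(\alpha).$$

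Also by (B.2), $\alpha^2-a^2\le2\gamma$. The left side of the last display therefore gives the upper bound, and the right side the lower bound, in

$$1+a^2-C\gamma\le F\le1+(1+C\alpha)a^2+C\gamma.\tag{B.3}$$

Now take any $\theta\in\Theta_0$ with $L(\theta)\le2c$. By (B.2), $\alpha\le C(\sqrt{L(\theta)}+\delta^2)\le1/2$ when $c$ is small. Hence $\operatorname{tr}H(\theta)\le n/2$, and so $F(\tilde\theta)\le(1+2/n)F(\theta)$. Write $\tilde a$ for the value of $a$ at $\tilde\theta$. Then (B.3) gives

$$\tilde a^2-C\delta\tilde a\le(1+C\alpha)a^2+C\delta a+C\delta^2,$$

so $\tilde a\le(1+C\alpha)a+C\delta$. Multiplying by $\|u\|/\sqrt n$ and using the bound on $\alpha$, we obtain $\sqrt{L(\tilde\theta)}\le\sqrt{L(\theta)}+CL(\theta)+C\delta$. Finally let $L(\theta)$ decrease to $L^*$. ∎

**Proof of Theorem 3.3.** The assumptions imply that $\bar d\to0$ and $K_1/n\to0$. The claim for $\tilde\theta$ follows from Theorem 3.2.

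Let $e=Hy-g$ and $e^-=Sy-g$. By (3.2), $e_i-e_i^-=d_i(u_i-e_i^-)$, so $\|e-e^-\|\le\bar d(\|u\|+\|e^-\|)$ throughout $\Theta_0$. The second part of Theorem 3.1 now gives, with probability tending to one,

$$\sqrt{L(\hat\theta)}\le(1+C\bar d)\sqrt{L^*}+C\bar d+C\sqrt{K_1/n}.$$

Since $L(\hat\theta)\ge L^*$, the claim for $\hat\theta$ follows. ∎

**Proof of Theorem 3.4.** In this proof, constants may also depend on $q_1$ and on the bound for the second derivatives. Let $h=(N/n)^{1/(q_1+4)}$. Define $\theta$ by $h_s=h$ for $s\in I$, $h_s=\infty$ for $s\notin I$, $\lambda_s=0$ for $s\in R$ and $\lambda_s=1$ for $s\notin R$.

Group the observations by the value of $x_R^d$ and by the cube of side $h$, in a regular grid, that contains $x_I^c$. There are at most $CNh^{-q_1}$ groups. Within a group $Q$ all weights are at least $\exp(-q_1/2)$, so (3.5) with $v_i=d_i\mathbf 1(i\in Q)$ gives $\sum_{i\in Q}d_i\le C(q+1)$. By (B.1),

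$$E\|Hu\|^2\le\sum_id_i\le C(q+1)Nh^{-q_1}.$$

The fit reproduces affine functions of $x^c$, and $w_{ij}=0$ unless $i$ and $j$ share the value of $x_R^d$. So $(Hg-g)_i=\sum_jH_{ij}R_{ij}$, where the Taylor remainder satisfies $|R_{ij}|\le Ch^2t_{ij}^2$ with $t_{ij}=\|x^c_{iI}-x^c_{jI}\|/h$. By (B.1),

$$\|Hg-g\|^2\le Ch^4\sum_j\sum_id_iw_{ij}t_{ij}^4\le C(q+1)nh^4.$$

The last step sums over $i$ one group at a time and uses the summability of $t^4\exp(-t^2/2)$ over the grid. Thus $EL^*\le EL(\theta)\le C(q+1)(N/n)^{4/(q_1+4)}$. Markov's inequality and Theorem 3.2 finish the proof. ∎

**Lemma B.1.** *Assume* (A1)*. In each of the following cases, with probability at least $1-1/n$, $|\,\|\epsilon\|^2-n|\le\sqrt{nK}$ and* (2.3) *holds simultaneously for all $\theta\in\Theta_0$:*

*(a) $A=H(\theta)$ and $K=CK_1$;*

*(b) $A=S(\theta)$, all leverages are at most $1/2$ on $\Theta_0$, and $K=CK_1$;*

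*(c) $A=S(\theta)$, $\Theta_0\subset\Theta_-$ and $K=K_2$.*

**Proof.** First fix $\theta$. In cases (a) and (b), take the partition of Lemma B.2, which has $m\le C\log n$ groups. Each diagonal block satisfies $\|A_{GG}\|\le C\sqrt p$. In case (b) this holds because $S=(I-D)^{-1}(H-D)$ with $D=\operatorname{diag}(d_i)$, by (3.2).

Conditionally on the errors outside a group $G$, we have $e_G=b+B\epsilon_G$ with $b$ fixed and $B=A_{GG}\Sigma_{GG}$. Lemma A.1 gives (A.3) for this block. The last sum in (A.3) is at most the nuclear norm of $BP$, and hence at most $Ct\sqrt p$. Summing over the groups, we find that with probability at least $1-10m\exp(-t)$,

$$\Big|u'e-\sum_i\sigma_i^2A_{ii}\Big|\le C\sqrt{mt}\,\|e\|+Cmt\sqrt p.$$

This is (2.3) with $K=C\sqrt p\,t\log n$. In case (c), use Theorem 2.1 instead.

Next take the net $\mathcal N$ of Lemma B.3 with $\varepsilon=\exp(-2\ell)$, and put $t=\log|\mathcal N|+C\log n$. With probability at least $1-1/(2n)$, (2.3) holds on all of $\mathcal N$ with the stated $K$. By (A.5), $|\,\|\epsilon\|^2-n|\le C\sqrt{n\log n}$ with probability at least $1-1/(2n)$.

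On the latter event, $\|y\|$ and $\|u\|\|y\|$ are at most $C\exp(2\ell)$. Replacing $\theta$ by its representative in $\mathcal N$ therefore changes $\|e\|$, $u'e$ and $\sum_i\sigma_i^2A_{ii}$ by at most $C$ each. This is absorbed by enlarging the constant in $K$. ∎

**Lemma B.2.** *For every $\theta\in\Theta$, inequality* (3.5) *holds with $p$ in place of $q+1$. Moreover, the indices can be partitioned into at most $2\log_2n+1$ groups $G$ with $\|H_{GG}\|^2\le2p$.*

**Proof.** The weights have a representation $w_{ij}=\int\phi_i\phi_j\,d\mu$ with nonnegative functions $\phi_i$. This property is preserved under products, so it suffices to check each factor.

- A Gaussian factor at points $a$ and $b$ is proportional to $\int\exp\{-(a-\omega)^2/h^2\}\exp\{-(b-\omega)^2/h^2\}\,d\omega$. For $h=\infty$ it is constant.
- An unordered factor equals $\lambda+(1-\lambda)\sum_\omega\mathbf 1(a=\omega)\mathbf 1(b=\omega)$.
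- An ordered factor is the product, over integers $\omega$, of the unordered factors for the binary variables $\mathbf 1(a\le\omega)$.

A full bandwidth matrix reduces to a product of Gaussian factors after a rotation.

At each point of the measure space, the matrix $F_{ij}=v_i\sqrt{\phi_i}\,(a_i'z_j)\sqrt{\phi_j}$ has rank at most $p$ and trace $\sum_iv_i\phi_i$. The standard inequality $(\operatorname{tr}F)^2\le\operatorname{rank}(F)\|F\|_F^2$ gives

$$\Big(\sum_iv_i\phi_i\Big)^2\le p\sum_iv_i^2\sum_j\phi_i\phi_j(a_i'z_j)^2.$$

Integrating and using (A.1) proves (3.5).

For a set $U$ of indices, let $d(U)=\sum_{i\in U}d_i$ and $c_j=\sum_{i\in U}d_iw_{ij}$. Taking $v_i=d_i\mathbf 1(i\in U)$ in (3.5) gives $\sum_{j\in U}d_jc_j\le p\,d(U)$. So the set $G=\{j\in U:c_j\le2p\}$ satisfies $d(U\setminus G)\le d(U)/2$. For $v$ supported on $G$, (B.1) gives

$$\sum_{i\in G}(Hv)_i^2\le\sum_{j\in G}c_jv_j^2\le2p\|v\|^2.$$

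Start with all indices, remove $G$, and repeat. Initially $d(U)\le n$, while every nonempty set has $d(U)\ge1/n$. The process therefore ends within $2\log_2n+1$ steps. ∎

**Lemma B.3.** *Let either $A=H$ and $\Lambda=1$, or $A=S$, $\Lambda=\Delta$ and $\Theta_0\subset\Theta_-$. For $0<\varepsilon<1$ there is a set $\mathcal N\subset\Theta_0$ with*

$$\log|\mathcal N|\le C(q+r)\{p\log n+\log(\Lambda/\varepsilon)\}$$

*such that each $A(\theta)$, $\theta\in\Theta_0$, is within $\varepsilon$ in operator norm of some $A(\bar\theta)$, $\bar\theta\in\mathcal N$.*

**Proof.** Consider first all $\theta\in\Theta$ with every $\lambda_s>0$, so that all weights are positive. Let $J$ range over the sets of $p$ indices for which $Z_J=(z_j)_{j\in J}$ is nonsingular. When $A=S$, only sets with $i\notin J$ are used for row $i$. Let $c_i^J\in R^n$ be supported on $J$ and satisfy $\sum_jc^J_{ij}z_j=z_i$.

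Jacobi's formula, a consequence of Cramer's rule and the Cauchy–Binet identity (see Ben-Tal and Teboulle (1990)), states that row $i$ of $A$ is

$$\sum_J\pi_i(J)\,c_i^J,\qquad\pi_i(J)\propto(\det Z_J)^2\prod_{j\in J}w_{ij},\qquad\sum_J\pi_i(J)=1.$$

We claim that $\sum_J\pi_i(J)\|c_i^J\|^2\le n\Lambda^2$. For $S$, note that $|c_{ij}^J|$ is the ratio of the distances of $z_i$ and $z_j$ from the span of $\{z_l:l\in J\setminus\{j\}\}$, and so is at most $\Delta$. For $H$, Cramer's rule shows that a nonzero term $\pi_i(J)(c_{ij}^J)^2$ equals $w_{ij}\pi_i(J')$, where $J'$ is $J$ with $j$ replaced by $i$. For fixed $j$ these terms sum to at most one, which proves the claim.

Let $\pi_i$ and $\bar\pi_i$ correspond to $\theta$ and $\bar\theta$. The Cauchy–Schwarz inequality now gives

$$\|A(\theta)-A(\bar\theta)\|_F^2\le2n^2\Lambda^2\max_i\sum_J|\pi_i(J)-\bar\pi_i(J)|.\tag{B.4}$$

Each $\log\{\pi_i(J)/\pi_i(J')\}$ is an affine function of $(h_1^{-2},\dots,h_q^{-2},\log\lambda_1,\dots,\log\lambda_r)$. Let $m=\lceil8n^{p+2}\Lambda^2/\varepsilon^2\rceil$. Classify $\theta$ according to which of these functions are at least $l/m$, for each integer $l$ with $|l|\le m^2$. This involves at most $n_0=3m^2n^{2p+1}$ half-spaces in $R^{q+r}$, and so produces at most $(n_0+1)^{q+r}$ classes.

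Let $\theta$ and $\bar\theta$ lie in one class, and let $J^*$ maximize $\pi_i$. Consider the ratios $\pi_i(J)/\pi_i(J^*)\le1$ and $\bar\pi_i(J)/\bar\pi_i(J^*)$. Either their logarithms differ by at most $1/m$, or both ratios are below $\exp(-m)$. In both cases the ratios differ by at most $2/m$. There are at most $n^p$ sets $J$, and the ratios sum to at least one, so normalizing gives $\sum_J|\pi_i(J)-\bar\pi_i(J)|\le4n^p/m$. By (B.4), the matrices of each class form a set of diameter at most $\varepsilon$.

Finally, suppose that some $\lambda_s$ are zero, and replace them by $\xi>0$. Let $Q_\xi$ be the resulting least squares criterion for row $i$, with minimizer $\beta_\xi$. As $\xi\to0$,

$$Q_0(\beta_0)\le Q_0(\beta_\xi)\le Q_\xi(\beta_\xi)\le Q_\xi(\beta_0)\to Q_0(\beta_0).$$

Hence $z_j'\beta_\xi\to z_j'\beta_0$ for every $j$ with positive weight in $Q_0$, and by (A2) the same is true for $z_i$. So $A(\theta)$ lies in the closure of one of the sets just constructed. For each closure that contains some $A(\theta)$ with $\theta\in\Theta_0$, put one such $\theta$ into $\mathcal N$. ∎

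## References

Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63**, 413-420.

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* **47**, 359-377.

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30-59.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139**, 165-170.

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. In *Advances in Neural Information Processing Systems* **36**.

Conn, D. and Li, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scand. J. Statist.* **46**, 735-764.

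Edwards, M. and Varadarajan, K. (2005). No coreset, no cry: II. In *Foundations of Software Technology and Theoretical Computer Science*, 107-115. Springer, Berlin.

Fan, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87**, 998-1004.

Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econom. Statist.* **89**, 784-789.

Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* **13**, 1465-1481.

Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *J. Mach. Learn. Res.* **17**, 1-34.

Hurvich, C. M., Simonoff, J. S. and Tsai, C. L. (1998). Smoothing parameter selection in nonparametric regression using an improved Akaike information criterion. *J. Roy. Statist. Soc. B* **60**, 271-293.

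Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958-975.

Li, Q. and Racine, J. (2004). Cross-validated local linear nonparametric regression. *Statist. Sinica* **14**, 485-512.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22**, 1346-1370.

Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* **91**, 267-275.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285-1297.

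Varadarajan, K. and Xiao, X. (2012). A near-linear algorithm for projective clustering integer points. In *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 1329-1342.

Xia, Y. and Li, W. K. (2002). Asymptotic behavior of bandwidth selected by the cross-validation method for local polynomial fitting. *J. Multivariate Anal.* **83**, 265-287.
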